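# Agnostic Learning of Halfspaces from Repeated Noisy Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Features are often measured with error, and a measurement can often be repeated at a price. Earlier work shows how to learn from repeated measurements under analytic or Lipschitz losses, but does not determine the cost of learning under classification error. We determine that cost for halfspaces. Suppose every one-dimensional projection of the clean features has density at most one, and each measurement adds Gaussian noise of scale $\sigma\le1/\varepsilon$. In every dimension $d$ above an absolute constant, excess error $\varepsilon$ with confidence $1-\delta$ takes

$$\Theta\left(\frac{d+\log(1/\delta)}{\varepsilon^2}+\frac{\sigma^2\{d\log(1/\varepsilon)+\log(1/\delta)\}}{\varepsilon^3}\right)$$

measurements. A proper, nonadaptive learner attains this bound. The lower bound holds for improper, fully adaptive learners, even when the clean features are standard Gaussian. In dimension one we find a different sharp rate, without the factor $\log(1/\varepsilon)$. We also obtain sharp rates for evaluating all halfspaces simultaneously, and for learning the reservoir distribution of an infinite-armed bandit in Kolmogorov distance.

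## 1 Introduction

Many classifiers are trained on features that come from a noisy assay, sensor, or simulator. A study with a fixed measurement budget must choose between examining new specimens and re-examining old ones. It can make this choice sequentially, for example by repeating only measurements that fall near a plausible decision boundary. We ask how large the budget must be, and how much sequential allocation can save.

Let $(X_i,Y_i)$ be independent draws from an unknown law on $\mathbb R^d\times\{-1,1\}$. A *measurement* of example $i$ returns $(X_i+\sigma G,Y_i)$, where $G$ is a fresh standard Gaussian vector. At each step, the learner chooses a new or a previously measured example. A classifier is judged on clean features, through $R(f)=\mathbb P\{f(X)\ne Y\}$. It is *$\varepsilon$-accurate* if its risk exceeds the infimum over halfspaces by at most $\varepsilon$.

We assume nothing about the labels. Some condition on the features is needed, because no fixed budget can separate two classes concentrated at arbitrarily close points. We assume that every unit projection of $X$ has density at most one. This includes the standard Gaussian law, and any other density bound can be absorbed into $\sigma$ by rescaling.

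The direct approach averages about $\sigma^2/\varepsilon^2$ measurements per example and then minimizes empirical error. It costs order $\sigma^2d/\varepsilon^4$, whereas clean features require only order $d/\varepsilon^2$ examples (Talagrand 1994). We show that the optimal budget has order

$$\mathsf N(d)=\frac{d+\log(1/\delta)}{\varepsilon^2}+\frac{\sigma^2\{d\log(1/\varepsilon)+\log(1/\delta)\}}{\varepsilon^3}.\tag{1}$$

Several literatures border this question. Cesa-Bianchi, Shalev-Shwartz, and Shamir (2011) learn from multiple noisy copies of each example. Their method needs unbiased gradient estimates, which they construct for analytic losses. Conditional stochastic optimization treats the same nested structure. There, Hu, Chen, and He (2020) obtain costs $\tilde O(d/\varepsilon^4)$ for Lipschitz losses and $\tilde O(d/\varepsilon^3)$ for smooth losses. Neither theory covers the discontinuous zero-one loss. Loustau and Marteau (2015) study classification with errors in variables, using one measurement per example and smoothness assumptions.

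**Technical challenge.** Adaptive allocation is very effective for a single boundary. Building on Broadie, Du, and Moallemi (2011), Giles and Haji-Ali (2019) estimate one threshold probability at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ by concentrating measurements near the threshold. Wang et al. (2022) also find gains from adaptivity for scalar functionals of an infinite-armed bandit. A lower bound for learning must therefore exclude a feedback loop, in which weak information about the boundary directs measurements that then produce stronger information. Bounding the total information by a small multiple of $d\log(1/\varepsilon)$ does not suffice. That much information could already confine the boundary to a polynomially narrow slab.

**Technical and practical novelty.** Our main contribution is a lower bound that excludes this loop. It controls high moments of likelihood mixtures, conditionally on the positions of selected examples. The moments are small because the likelihoods of different candidate boundaries depend on nearly disjoint sets of examples. To our knowledge, no lower bound beyond the noiseless one was known for this problem. The matching upper bound combines two established tools, multilevel Monte Carlo and relative VC approximation. It shows that a schedule fixed before any data are seen is minimax optimal.

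The lower bound also uses several earlier ideas. Perturbations with vanishing moments appear in Wang et al. (2022), and hidden-direction label distributions in Diakonikolas et al. (2021). Simchowitz, El Alaoui, and Recht (2018) truncate likelihoods to handle adaptivity. Balcan et al. (2012) control all small subsets of a random pool.

## 2 Method

We may take $\sigma\le1$, since otherwise we first average blocks of $\lceil\sigma^2\rceil$ measurements. Let $\bar X_j$ be the mean of the first $2^j$ measurements of an example, and put $\sigma_j=\sigma2^{-j/2}$. Let $J\ge0$ be the least integer with $\sigma_J\le\varepsilon/4$.

**Population Identities.** Define $R_j(f)=\mathbb P\{f(\bar X_j)\ne Y\}$ and

$$D_j(f)=\mathbb I\{f(\bar X_j)\ne Y\}-\mathbb I\{f(\bar X_{j-1})\ne Y\}.$$

Noise changes a halfspace's decision only by carrying $X$ across the boundary. Conditioning on $G$ and using the density bound gives

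$$\mathbb P\{f(X+sG)\ne f(X)\}\le s\qquad(s>0).\tag{2}$$

Consequently,

$$R_J=R_0+\sum_{j=1}^J\mathbb ED_j,\qquad|R_J-R|\le\varepsilon/4,\qquad\mathbb P\{D_j(f)\ne0\}\le3\sigma_j.\tag{3}$$

The expensive corrections are rarely nonzero, so they need few examples. This is the multilevel decomposition of Heinrich (2001) and Giles (2008).

**Multilevel Implementation.** For $1\le j\le J$, set $\varepsilon_j=\varepsilon2^{-(J-j)/8}/50$ and $\delta_j=\delta2^{-(J-j)}/8$. For a large absolute constant $C$, draw independent groups of examples of sizes

$$n_0=\left\lceil C\,\frac{d+\log(1/\delta)}{\varepsilon^2}\right\rceil,\qquad n_j=\left\lceil C\sigma_j\,\frac{d\log(1/\varepsilon)+\log(1/\delta_j)}{\varepsilon_j^2}\right\rceil.$$

Measure each example in group $j$ exactly $2^j$ times. Let $\hat R(f)$ be the empirical error on group $0$, plus the sum over $j\ge1$ of the mean of $D_j(f)$ on group $j$. The learner minimizes $\hat R$. Appendix B describes an adaptive variant for $d=1$.

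## 3 Theoretical Results

This section gives a general upper bound, followed by matching results for learning and for uniform evaluation. Throughout, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/8$. The number $\varepsilon_0$ and all implied constants are absolute.

### 3.1 An Upper Bound for VC Classes

**Theorem 1 (Nonadaptive Upper Bound).** *Let $\mathcal F$ be a class of classifiers on a Euclidean space, with VC dimension at most $d+1$. Suppose Assumption 1 holds and every $f\in\mathcal F$ satisfies (2). For any $\sigma>0$, the method of Section 2 uses $O(\mathsf N(d))$ measurements and satisfies*

$$\mathbb P\Big\{\sup_{f\in\mathcal F}|\hat R(f)-R(f)|\le\varepsilon\Big\}\ge1-\delta.$$

*On this event, a minimizer of $\hat R$ has excess risk at most $2\varepsilon$.*

The proof uses the noise only through (3). For halfspaces under Assumption 2, it therefore applies to any independent, identically distributed, centered noise with covariance at most $\sigma^2I$.

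### 3.2 Learning Halfspaces

Let $N_{\rm learn}$ be the least budget with which some procedure returns an $\varepsilon$-accurate classifier with probability at least $1-\delta$, for every law satisfying Assumptions 1 and 2 in Appendix A. The output need not be a halfspace.

**Theorem 2 (Optimal Learning Cost).** *Let $\sigma\le1/\varepsilon$. There is an absolute constant $d_0$ such that*

$$N_{\rm learn}\asymp\mathsf N(d)\qquad\text{for all }d\ge d_0.$$

*For every $d\ge1$,*

$$N_{\rm learn}\gtrsim\left(\frac1{\varepsilon^2}+\frac{\sigma^2}{\varepsilon^3}\right)\{d+\log(1/\delta)\}.$$

*Both lower bounds hold even if the learner knows that $X\sim\mathcal N(0,I_d)$.*

The theorem requires no relation between $d$ and $\varepsilon$. For $d\ge d_0$ and fixed confidence, noise leaves the order of the cost unchanged exactly when $\sigma^2\lesssim\varepsilon/\log(1/\varepsilon)$.

With clean features, chaining removes the factor $\log(1/\varepsilon)$ from the classical VC bound. With noisy features that factor is necessary. Some restriction on dimension is needed for this conclusion, as the next result shows.

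**Theorem 3 (Learning in One Dimension).** *For $d=1$ and $\sigma\le1/\varepsilon$,*

$$N_{\rm learn}\asymp\left(\frac1{\varepsilon^2}+\frac{\sigma^2}{\varepsilon^3}\right)\log\frac1\delta.$$

### 3.3 Uniform Evaluation and Distribution Functions

Let $N_{\rm eval}$ be the corresponding least budget for estimating the risks of all halfspaces simultaneously to within $\varepsilon$.

**Theorem 4 (Optimal Evaluation Cost).** *For every $d\ge1$ and $\sigma\le1/\varepsilon$, we have $N_{\rm eval}\asymp\mathsf N(d)$.*

Thus learning can be cheaper than uniform evaluation on the line, while the two costs have the same order once $d\ge d_0$.

**Corollary 1 (Kolmogorov Estimation of a Reservoir).** *Suppose the arm means of an infinite-armed bandit are drawn independently from a distribution $F$ with density at most one. Let the reward noise be $\mathcal N(0,\sigma^2)$, with $\sigma\le1/\varepsilon$. The minimax number of adaptive pulls needed to ensure $\|\hat F-F\|_\infty\le\varepsilon$ with probability $1-\delta$ has order*

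$$\frac{\log(1/\delta)}{\varepsilon^2}+\frac{\sigma^2\log\{1/(\varepsilon\delta)\}}{\varepsilon^3}.$$

Giles, Nagapetyan, and Ritter (2015) give multilevel upper bounds for distribution functions. Tian, Kong, and Valiant (2017) and Lee and Kennedy (2026) study populations of parameters with a fixed number of trials. Corollary 1 provides a lower bound against every allocation rule, with the correct logarithm.

## 4 Discussion

Repeated measurement makes agnostic classification possible at a cost cubic in $1/\varepsilon$. For $d\ge d_0$, neither adaptive allocation nor improper prediction improves its order.

Three limitations remain. For $2\le d<d_0$, our learning bounds differ by at most a factor $\log(1/\varepsilon)$; the proof gives $d_0=2800$, with no attempt to optimize constants. The lower bounds assume $\sigma\le1/\varepsilon$. Finally, the results count measurements, and do not provide an efficient algorithm for minimizing $\hat R$ in high dimension.

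# Appendices

Appendix A fixes the assumptions and conventions. Appendix B specifies the one-dimensional learner, and Appendix C proves all results.

## A Formal Assumptions

**Assumption 1 (Sampling and Budget).** The examples are independent and identically distributed. The noise vectors are independent standard Gaussian vectors, independent of the examples. A procedure with budget $N$ makes at most $N$ measurements on every sample path. Its choices may depend on earlier outcomes and on an independent random seed.

**Assumption 2 (Anti-concentration).** For every unit vector $w$, the variable $\langle w,X\rangle$ has a density bounded by one.

A halfspace is a map $x\mapsto\operatorname{sign}(\langle w,x\rangle-b)$ with $\|w\|=1$. General VC classes are assumed to satisfy the usual measurability conditions. The letters $c,C$ denote positive absolute constants. We write $\phi_s$ for the $\mathcal N(0,s^2)$ density and $\phi=\phi_1$. Inequalities are asserted for $\varepsilon$ below an absolute constant. Every $o(1)$ tends to zero with $\varepsilon$, uniformly in $d$, $\sigma$, and the procedure.

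## B Additional Methodological Details

For $d=1$, add noise or average measurements so that $\sqrt\varepsilon\le\sigma\le1$. Define $J$, $\sigma_j$, and $D_j$ as in Section 2.

**Candidate thresholds.** Put $k_0=\lceil\log(1/\delta)\rceil$. Draw $\lceil8k_0/\varepsilon\rceil$ independent values of $\bar X_J$ and keep every $k_0$th order statistic. Both orientations of these thresholds form the candidate set. Also compute the empirical estimate $\hat R_0$ from $n_0$ examples.

**Screened corrections.** Fix $g\in(0,1]$ and a level $j\ge1$. For a new example, average $\lceil g2^j\rceil$ measurements to obtain $W$. Accept the example with probability one if $W$ is within $\sigma_j/g$ of a surviving threshold, and with probability $g$ otherwise.

On acceptance, take $2^j$ fresh measurements and record $D_j(f)$ divided by the acceptance probability, for every surviving $f$. On rejection, record zero. Each record is unbiased for $\mathbb ED_j(f)$.

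**Elimination.** In round $\ell=0,1,\ldots$, use $g=2^{-\ell/3}$ and fresh screened corrections to estimate

$$\Psi(f)=\hat R_0(f)+\sum_{j=1}^J\mathbb ED_j(f).$$

Each estimate is required to have error at most $\alpha_\ell=\varepsilon/(\ell+1)^2$, except with probability $\delta2^{-\ell}$. Appendix C.5 gives the sample sizes. Keep the better half of the candidates, rounded up, until one remains. This is median elimination (Even-Dar, Mannor, and Mansour 2006).

## C Proofs

### C.1 Basic Tools

**Lemma 1 (Relative Approximation; Li, Long, and Srinivasan 2001; Har-Peled and Sharir 2011).** *Let a class of sets have VC dimension at most $V\ge1$, and let $0<\alpha,\beta,\nu<1/2$. With probability at least $1-\beta$, an independent sample of size at least*

$$C\,\frac{V\log(1/\nu)+\log(1/\beta)}{\alpha^2\nu}$$

*satisfies $|\mathbb P_n(A)-\mathbb P(A)|\le\alpha\max\{\mathbb P(A),\nu\}$ for every set $A$ in the class.*

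The rest of this subsection prepares the lower bounds. They use only $\sigma\le C/\varepsilon$, so constant-factor changes in $\varepsilon$ are harmless.

**Hard distributions.** Let $X\sim\mathcal N(0,I_d)$. For $|\eta|\le1/2$, let $\mathbb P_\eta$ be the law with $\mathbb E(Y\mid X)=\eta(X)$. Under $\mathbb P_0$, the labels are independent fair signs.

Fix $a=1/25$ and $p=275$. Let $u$ equal $\pm1/2$ times the Legendre polynomial of degree $p$ on $[-1,1]$, and zero elsewhere. An odd Legendre polynomial has nonzero integral over $[0,1]$, so we can choose the sign to make $\int_0^1u>0$. The function $u$ is odd, bounded by $1/2$, and orthogonal to all polynomials of degree below $p$.

Set $h=C_u\varepsilon$, with the absolute constant $C_u$ large enough that

$$\int_0^hu(y/h)\,\phi(b\pm y)\,dy\ge5\varepsilon\qquad(|b|\le1).\tag{4}$$

For $\theta=(w,b)\in\Theta=S^{d-1}\times[-1,1]$, define

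$$u_\theta(x)=u\{(\langle w,x\rangle-b)/h\},\qquad\mathbb P_\theta=\mathbb P_{u_\theta}.$$

We have $R(f)=\frac12-\frac12\mathbb E\{f(X)\eta(X)\}$. When $\eta=\pm u_\theta$, (4) gives a halfspace with correlation at least $10\varepsilon$. Every $\varepsilon$-accurate classifier therefore satisfies

$$\mathbb E\{f(X)\eta(X)\}\ge8\varepsilon.\tag{5}$$

Taylor expansion of $\phi_s$ and the vanishing moments give

$$\|u(\cdot/h)*\phi_s\|_\infty\le C(h/s)^{p+1}.\tag{6}$$

When proving lower-bound terms that contain $\sigma$, we assume $\sigma^2\ge h^{3/2}$. Otherwise the first term of (1) dominates the second.

**Cells.** Put $\omega_j=2^jh^2/\sigma^2$, and let $j^+$ be the least $j$ with $\omega_j\ge1$. For $i\le N$ and $0\le j<j^+$, *cell* $(i,j)$ consists of $Y_i$ and the first $2^j$ measurements of example $i$. Cell $(i,j^+)$ is the example's *complete record*: $X_i$, $Y_i$, and all potential measurements.

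Whenever the procedure requests a measurement not yet revealed, we reveal the next cell of that example. Call this a *step*. The procedure's output is a function of the resulting transcript and its seed. On every path,

$$\sum_{(i,j)\ \rm revealed}\omega_j\le m:=4Nh^2/\sigma^2.\tag{7}$$

Under $\mathbb P_0$, the conditional law of $X_i$ given cell $(i,j)$ is $\mathcal N(\hat X_{ij},s_j^2I)$. Here $s_j^2=(1+2^j/\sigma^2)^{-1}$ for $j<j^+$, and $s_{j^+}=0$. Define

$$M^\eta_{ij}=\mathbb E_0\{\eta(X_i)\mid\text{cell }(i,j)\},\qquad\ell^\eta_{ij}=1+Y_iM^\eta_{ij}\in[1/2,3/2],\qquad\ell^\eta_{i,-1}=1.$$

The likelihood ratio of a transcript against $\mathbb P_0$ is the product of $\ell^\eta_{ij}$ over the last revealed cell of each example. Independence of the complete records gives the following property under $\mathbb P_0$.

> **(M)** Condition on the transcript and on the complete records of a fixed set $I$ of examples. If the next step reveals $(i,j)$ with $i\notin I$, then $\ell^\eta_{ij}/\ell^\eta_{i,j-1}$ has conditional mean one.

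For a cell $e=(i,j)$, write $z_e(\theta)=\langle w,\hat X_e\rangle-b$ and $M_e(\theta)=M_e^{u_\theta}$. Then $M_e(\theta)=v_j(z_e(\theta))$, where $v_j=u(\cdot/h)*\phi_{s_j}$ and $v_{j^+}=u(\cdot/h)$.

For $j<j^+$, we have $(h/s_j)^2=h^2+\omega_j$ and $ch^4\le\omega_j<1$. Also $1\le\omega_{j^+}<2$ and $\|v_j\|_1\le h$. Thus (6) yields

$$\|v_j\|_\infty\le C\omega_j,\qquad\sum_j\|v_j\|_\infty^2\le C,\qquad\sum_{(i,j)\ \rm revealed}\|v_j\|_2^2\le Chm.\tag{8}$$

**Lemma 2 (Information in a Stopped Transcript).** *For $|\eta|,|\eta'|\le1/2$, the laws of the transcript up to any stopping time satisfy*

$$\mathrm{KL}(\mathbb P_\eta\|\mathbb P_{\eta'})\le4\,\mathbb E_\eta\sum_{e\ \rm revealed}(M_e^\eta-M_e^{\eta'})^2.$$

*Proof.* Let $1+\zeta_i$ be the ratio $\ell^{\eta'}_e/\ell^\eta_e$ at the last revealed cell $e$ of example $i$. Under $\mathbb P_\eta$, the process $\zeta_i$ is a bounded martingale starting at zero. It satisfies $\zeta_i\ge-2/3$ and $|\zeta_i|\le2|M_e^\eta-M_e^{\eta'}|$. For $\zeta\ge-2/3$, we have $-\log(1+\zeta)\le-\zeta+\zeta^2$. Sum this inequality over examples and apply optional stopping. ∎

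### C.2 Proof of Theorem 1

Averaging reduces $\sigma>1$ to noise of scale at most one and multiplies the cost by at most $2\sigma^2$. It therefore suffices to treat $\sigma\le1$.

**Step 1: Bound the errors.** Lemma 1 with $\nu=1/4$ shows that group $0$ estimates $R_0$ uniformly to within $\varepsilon/4$, except with probability $\delta/2$.

For $j\ge1$, the classes of events $\{D_j(f)=1\}$ and $\{D_j(f)=-1\}$ consist of intersections of members of two VC classes. Each has VC dimension $O(d)$, and each event has probability at most $3\sigma_j$. Minimality of $J$ gives $\sigma_j>\varepsilon/6$.

Apply Lemma 1 to both classes with $\nu=\sigma_j/4$, $\alpha=\varepsilon_j/(6\sigma_j)$, and $\beta=\delta_j$. Group $j$ then estimates $\mathbb ED_j$ uniformly to within $\varepsilon_j$, except with probability $2\delta_j$. Since $\sum_j\varepsilon_j\le\varepsilon/2$ and $\sum_j2\delta_j\le\delta/2$, the accuracy claim follows from (3).

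**Step 2: Sum the costs.** For $j\ge1$,

$$2^j\sigma_j=\sigma^2/\sigma_j\le C\sigma^2\varepsilon^{-1}2^{-(J-j)/2}.$$

Hence

$$2^jn_j\le C\frac{\sigma^2}{\varepsilon^3}\,2^{-(J-j)/4}\{d\log(1/\varepsilon)+\log(1/\delta)+J-j\}.$$

Summing over $j$ and adding $n_0$ gives $O(\mathsf N(d))$. ∎

### C.3 Auxiliary Lemmas for the Adaptive Lower Bound

Let $d\ge2800$, and let $\pi$ be the uniform law on $\Theta$. Set

$$\Lambda=\log(1/h),\quad q=\lceil\Lambda\rceil,\quad r=\lfloor d/4\rfloor,\quad k=ar\Lambda/2,\quad\rho=h^{1-2a},\quad K=dh^{-8a}.$$

Throughout this subsection, the procedure is deterministic and

$$m\le c_1d\Lambda/h.\tag{9}$$

The absolute constant $c_1\le1$ is fixed in Lemma 6. That lemma shows that such a procedure rarely collects much signal from the true boundary.

Let $j^*$ be the least level with $\omega_{j^*}\ge h^{2a}$. Since $\omega_0\le h^{1/2}$, we have $\omega_{j^*}<2h^{2a}$. By (6) and $a(p+1)>11$,

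$$s_{j^*}\le h^{1-a},\qquad\|v_j\|_\infty\le h^{11}\quad(j\le j^*).\tag{10}$$

By (7) and (9), at most $dh^{-1-3a}$ examples reach level $j^*$. Also $N\le Cd\Lambda h^{-5}$ and $j^+\le C\Lambda$, so there are at most $dh^{-6}$ cells, revealed or not.

We distinguish two cases.

- **Low dimension:** $r\le a\Lambda/2$. Put $D=h^{-a}$ and $t_0=2$. In this case $d\le\Lambda$.
- **High dimension:** $r>a\Lambda/2$. Put $D=4e^{16/a}$ and $t_0=r$.

In both cases $D\le h^{-a}$, and there are at most $h^{-7t}$ sets of $t$ cells whenever $t\ge t_0$. Call a set of cells *admissible* if they belong to distinct examples and all have level at least $j^*$.

**Lemma 3 (General Position).** *There is an event $\mathcal E$ with $\mathbb P_0(\mathcal E^c)\le2h^{ar}$ on which the following holds. For every admissible $A$ with $t_0\le|A|\le2r$, and all nonnegative integrable functions $g_e$,*

$$\int\prod_{e\in A}g_e(z_e(\theta))\,d\pi(\theta)\le\prod_{e\in A}D\|g_e\|_1.$$

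*Proof.* Let $t=|A|\le d/2$. Any $t$ orthonormal coordinates of a uniform unit vector have joint density at most

$$\frac{\Gamma(d/2)}{\Gamma(1/2)^t\,\Gamma((d-t)/2)}\le d^{t/2}.$$

Let $\operatorname{vol}(A)$ be the volume spanned by $(\hat X_e)_{e\in A}$. Conditional on $b$, the vector $(z_e)_{e\in A}$ has density at most $d^{t/2}/\operatorname{vol}(A)$. Define $\mathcal E$ by requiring this ratio to be at most $D^t$ for all the stated sets $A$.

The vectors $\hat X_e$, $e\in A$, are independent centered isotropic Gaussians with coordinate variances at least $1/2$. After standardization, Gram–Schmidt expresses their volume as a product of independent variables $\chi_d,\ldots,\chi_{d-t+1}$. For $n\ge d/2$,

$$\mathbb E\chi_n^{-d/4}=2^{-d/8}\frac{\Gamma(n/2-d/8)}{\Gamma(n/2)}\le(8/d)^{d/8}.$$

By Markov's inequality, a given $A$ fails with probability at most $(4/D)^{td/4}$. Therefore

$$\mathbb P_0(\mathcal E^c)\le\sum_{t\ge t_0}\{h^{-7}(4/D)^r\}^t.$$

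In low dimension, the expression in braces is at most $h^{ar/2}$, because $ar\ge28$. In high dimension it is at most $h$. Both cases give the claim. ∎

**A stopped law.** Let $L_\theta(t)$ be the likelihood ratio after $t$ steps, and let $Q_\theta(t)$ be the sum of $M_e(\theta)^2$ over the cells revealed by then. Let $\tau_\theta$ be the first step at which

$$L_\theta(t)>e^k\qquad\text{or}\qquad Q_\theta(t)>k/64,$$

or the final step if neither occurs. Write $L_\theta=L_\theta(\tau_\theta)$. One step multiplies the likelihood by at most three, so $L_\theta\le3e^k$.

On parameters and complete records, define the probability measure

$$d\mathbb P^\star=L_\theta\,d\pi\,d\mathbb P_0.$$

It agrees with the experiment $\theta\sim\pi$, data $\sim\mathbb P_\theta$, on events determined by $\theta$ and the transcript up to $\tau_\theta$. The procedure itself always runs to its end.

Say that $\theta$ *hits* example $i$ if $|z_{(i,j^*)}(\theta)|\le\rho$. Let $H_\theta$ be the set of examples that are hit by $\theta$ and reach level $j^*$ during the run. Summing over all cells, revealed or not, put

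$$\Sigma_\theta=\sum_{i,j}|M_{ij}(\theta)|\,\mathbb I\{j\le j^*\text{ or }\theta\text{ does not hit }i\}.$$

The random set of *regular* parameters is

$$\mathcal R=\{\theta:|H_\theta|\le K,\ \Sigma_\theta\le dh\}.$$

**Lemma 4 (Regularity).** $\mathbb P^\star(\mathcal E^c\cup\{\theta\notin\mathcal R\})=o(1)$.

*Proof.* First, $\mathbb P^\star(\mathcal E^c)\le6e^kh^{ar}=o(1)$.

If $|H_\theta|>K$, then $H_\theta$ contains at least $(K/2)^r$ ordered $r$-tuples of distinct examples. On $\mathcal E$, Lemma 3 and Markov's inequality give

$$\pi(|H_\theta|>K)\le\left(\frac{dh^{-1-3a}\cdot2\rho D}{K/2}\right)^r\le(4h^{2a})^r\le h^{ar}.$$

Thus $\mathbb P^\star(\mathcal E,|H_\theta|>K)\le3e^kh^{ar}=o(1)$.

Now fix $\theta$. A term of $\Sigma_\theta$ with $j\le j^*$ is at most $h^{11}$, by (10). For $j>j^*$, the hit indicator is determined by cell $(i,j)$. The term therefore has $\mathbb P_0$-mean at most

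$$\mathbb P_0\{|\langle w,X_i\rangle-b|\le h,\ |z_{(i,j^*)}(\theta)|>\rho\}\le2\exp(-h^{-2a}/8)\le h^{11}.$$

Each term depends only on the complete record of its example. That example's factor in $L_\theta$ is at most $3/2$. By (M) and optional stopping, the product of the other factors has mean one given that record. Hence $\mathbb E^\star\Sigma_\theta\le\frac32dh^5$, and $\mathbb P^\star(\Sigma_\theta>dh)=o(1)$. ∎

The next lemma is the main step. Norms $\|\cdot\|_q$ of random variables are taken under $\mathbb P_0$.

**Lemma 5 (Moments of a Likelihood Mixture).** *Fix a set $I$ of examples and an integer $\lambda\ge1$. Let $\mu$ be a finite measure on $\Theta$ determined by the complete records in $I$, and put $Z=\int_{\mathcal R}L_\theta\,d\mu$. Suppose that, on an event $\mathcal A$, we have $\mu(\Theta)\le1$ and*

$$\int_{\mathcal R}L_\theta\,\mathbb I\{|H_\theta\cap S|\ge\lambda\}\,d\mu\le1\tag{11}$$

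*for every set $S$ of at most $qK$ examples outside $I$. Then*

$$\|Z\,\mathbb I_{\mathcal A}\|_q\le2\exp(|I|+\lambda+dh).$$

*Proof.* Write $Z^q$ as an integral over $(\theta_1,\ldots,\theta_q)\in\mathcal R^q$.

**Step 1: Integrate out the overlapping parameters.** Scan $l=1,\ldots,q$. Let $S_l$ be the union of $H_{\theta_{l'}}\setminus I$ over the previously retained indices $l'$. Retain $l$ if $|H_{\theta_l}\cap S_l|<\lambda$.

Split the integral according to the retained set $T$, which has at most $2^q$ possible values. Once $T$ is fixed, every $S_l$ depends only on retained parameters, and $|S_l|\le qK$. On $\mathcal A$, condition (11) lets us integrate out each discarded parameter at the cost of a factor at most one. Therefore

$$Z^q\mathbb I_{\mathcal A}\le\mathbb I\{\mu(\Theta)\le1\}\sum_T\int\mathbb I_{\mathcal B_T}\prod_{l\in T}L_{\theta_l}\,d\mu^{\otimes T},\tag{12}$$

where $\mathcal B_T$ requires $\theta_l\in\mathcal R$ and $|H_{\theta_l}\cap S_l|<\lambda$ for every $l\in T$.

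**Step 2: Construct one martingale for the retained parameters.** Condition on the complete records in $I$, and fix $(\theta_l)_{l\in T}$. When cell $(i,j^*)$ is revealed for some $i\notin I$, assign example $i$ to the first $l\in T$ whose parameter hits it, if there is one.

Start a process $\tilde L$ at one. Suppose step $t$ reveals $(i,j)$, where $j>j^*$, example $i$ is assigned to $l$, and $t\le\tau_{\theta_l}$. At such a step, multiply $\tilde L$ by $\ell^\eta_{ij}/\ell^\eta_{i,j-1}$ with $\eta=u_{\theta_l}$. At all other steps leave it unchanged. These conditions are known before the step, so (M) shows that the final value of $\tilde L$ has conditional mean one.

**Step 3: Compare the products.** On $\mathcal B_T$, consider the factor contributed by example $i$ to $L_{\theta_l}$. Let $j$ be its level at time $\tau_{\theta_l}$. Unmeasured examples contribute one, and the other cases are as follows.

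1. If $i\in I$, the factor is at most $3/2$.
2. Otherwise, if $j\le j^*$ or $\theta_l$ does not hit $i$, the factor is at most $\exp|M_{ij}(\theta_l)|$. The exponent is a term of $\Sigma_{\theta_l}$.
3. Otherwise, if $i$ is assigned to $l$, the factor equals the contribution of $i$ to $\tilde L$, multiplied by its likelihood factor at level $j^*$. The latter is at most $\exp|M_{ij^*}(\theta_l)|$, and this exponent is again a term of $\Sigma_{\theta_l}$.
4. In the remaining case, $i\in H_{\theta_l}\cap S_l$. There are fewer than $\lambda$ such examples, and each factor is at most $3/2$.

Every nontrivial contribution to $\tilde L$ occurs exactly once, in case 3. Thus, on $\mathcal B_T$,

$$\prod_{l\in T}L_{\theta_l}\le\tilde L\,\exp\{q(|I|+\lambda+dh)\}.$$

Take conditional expectations in (12), using that $\mu$ is fixed by the conditioning. Summing over $T$ proves the lemma. ∎

**Lemma 6 (Accumulated Signal).** *If $c_1$ is a sufficiently small absolute constant, then*

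$$\mathbb P^\star\{Q_\theta(\tau_\theta)>k/64\}\le1/8.$$

*Proof.* Let $Q'_\theta$ be the sum of $M_e(\theta)^2$ over cells above level $j^*$ that are revealed during the whole run. By (10), all other cells contribute at most $dh^{16}\le k/128$. By Lemma 4, it suffices to prove

$$P:=\mathbb E_0\left[\mathbb I_{\mathcal E}\int_{\mathcal R}L_\theta\,\mathbb I\{Q'_\theta>k/128\}\,d\pi\right]\le\frac1{16}+o(1).$$

**Step 1: Control mixtures weighted by $t_0$ cells.** Fix an admissible set $A$ of size $t_0$ and nonnegative functions $g_e$ with $0<\|g_e\|_1<\infty$. Define

$$d\mu_A=\prod_{e\in A}\frac{g_e(z_e(\theta))}{D\|g_e\|_1}\,d\pi,\qquad Z_A=\int_{\mathcal R}L_\theta\,d\mu_A.$$

Let $I$ be the set of examples represented in $A$. On $\mathcal E$, Lemma 3 gives $\mu_A(\Theta)\le1$. It also shows that the parameters hitting any specified $r$ examples outside $I$ have $\mu_A$-measure at most $(2\rho D)^r$. With $\lambda=r$, the left side of (11) is therefore at most

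$$3e^k\left(\frac{eqK}r\cdot2\rho D\right)^r\le3e^k(Cqh^{1-11a})^r\le1.$$

Lemma 5 gives

$$\|Z_A\mathbb I_{\mathcal E}\|_q\le2e^{t_0+r+dh}\le e^{3r}.\tag{13}$$

**Step 2: Treat high dimension.** Here $t_0=r$ and $D$ is an absolute constant. For each cell $e=(i,j)$, take $g_e=v_j^2$. There are at most $h^{-7r}$ choices of $A$, and $q\ge\Lambda$. Hence (13) gives

$$\mathbb E_0\big[\mathbb I_{\mathcal E}\max_AZ_A\big]\le h^{-7r/q}e^{3r}\le e^{10r}.$$

By (8), one example contributes at most $C$ to $Q'_\theta$. Consider the sum of $\prod_eM_e(\theta)^2$ over ordered $r$-tuples of revealed cells above level $j^*$ from distinct examples. If $Q'_\theta>k/128$, this sum is at least

$$(k/128-Cr)^r\ge(k/256)^r.$$

Integrating a single product against $L_\theta\,d\pi$ over $\mathcal R$ gives $Z_A\prod_{(i,j)\in A}D\|v_j\|_2^2$. Using (8) and (9), we obtain

$$P\le e^{10r}\left(\frac{256\,CDhm}k\right)^r\le(Cc_1)^r.$$

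This is at most $1/16$ when $c_1$ is small.

**Step 3: Treat low dimension.** Here $t_0=2$. Apply (13) to pairs $A=\{(i,j),(i',j^*)\}$ with $j>j^*$ and $i'\ne i$, using the functions $v_j^2$ and $\mathbb I_{[-\rho,\rho]}$ respectively. Let $\mathcal A$ be the part of $\mathcal E$ on which all these $Z_A$ are at most $h^{-2a}$.

We have $e^{3r}\le h^{-3a/2}$ and $k\le a^2\Lambda^2/4$. Markov's inequality and a union bound therefore give

$$\mathbb P^\star(\mathcal E\setminus\mathcal A)\le3e^kh^{-14}h^{aq/2}=o(1).$$

For a single cell $e=(i,j)$ with $j>j^*$, define

$$d\mu_e=\frac{M_e(\theta)^2}{\|v_j\|_2^2}\,d\pi,\qquad Z_e=\int_{\mathcal R}L_\theta\,d\mu_e.$$

Since $b$ is uniform on $[-1,1]$, we always have $\mu_e(\Theta)\le1/2$. Apply Lemma 5 again, now with $I=\{i\}$ and $\lambda=1$. On $\mathcal A$, summing the bounds on $Z_A$ over $i'\in S$ shows that the left side of (11) is at most

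$$qK\cdot2\rho D^2\cdot h^{-2a}=2qd\,h^{1-14a}\le1.$$

Thus $\|Z_e\mathbb I_{\mathcal A}\|_q\le2\exp(2+dh)\le C$. There are at most $h^{-7}$ cells, so $\mathbb E_0[\mathbb I_{\mathcal A}\max_eZ_e]\le C$. Markov's inequality for $Q'_\theta$, together with (8), now yields

$$P\le Chm/k+o(1)\le Cc_1+o(1).$$

A small absolute $c_1$ handles both cases. ∎

### C.4 Proof of Theorem 2

The upper bound follows from Theorem 1. We prove three lower bounds and take their maximum.

**Step 1: The noiseless term.** Take $\eta(x)=10\varepsilon\operatorname{sign}\langle w,x\rangle$. An $\varepsilon$-accurate classifier disagrees with $\operatorname{sign}\langle w,\cdot\rangle$ on mass at most $1/10$. It therefore identifies $w$ within any family of directions whose pairwise angles are at least $\pi/3$.

Even a clean example contributes only $O(\varepsilon^2)$ to the divergence between two such laws. Such families can have size $e^{cd}$, so Fano's inequality gives $N\gtrsim d/\varepsilon^2$ for large $d$. The pair $w=\pm e_1$ gives $N\gtrsim\log(1/\delta)/\varepsilon^2$, which also covers bounded $d$.

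**Step 2: The confidence term.** We use a change of measure familiar from best-arm identification (Mannor and Tsitsiklis 2004). Put $B=\lfloor1/h\rfloor$. For $1\le l\le B$, let $b_l=-1+2h(l-1)$ and $u_l=u_{(e_1,b_l)}$.

The supports of the $u_l$ are essentially disjoint, so $\sum_l|M_e^{u_l}|\le1/2$ for every cell. By (7) and (8),

$$\sum_{l=1}^B\ \sum_{e\ \rm revealed}(M_e^{u_l})^2\le Cm.\tag{14}$$

Lemma 2 gives an index $l$ with $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm u_l})\le Cm/B$ for both signs. By (5), no classifier is accurate for both signs. For one of them, the event of an inaccurate output thus has probability at least $1/2$ under $\mathbb P_0$, and at most $\delta$ under the corresponding alternative. Data processing gives

$$Cm/B\ge\tfrac12\log\{1/(4\delta)\}.$$

Hence $N\gtrsim\sigma^2\varepsilon^{-3}\log(1/\delta)$ in every dimension.

**Step 3: One classifier serves few parameters.** Now let $d\ge2800$. Fix any classifier $f$, and let $\mathcal G_f$ be the set of $\theta$ for which it is $\varepsilon$-accurate. We claim that $\pi(\mathcal G_f)\le h^r$.

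For two parameters, put $s^2=1-\langle w,w'\rangle^2$. Conditional on $\langle w,X\rangle$, the variable $\langle w',X\rangle$ is Gaussian with variance $s^2$. If $s^2\ge h$, then (6) gives $|\mathbb E\,u_\theta(X)u_{\theta'}(X)|\le h^3$. For fixed $w$ and uniform $w'$, the variable $s^2$ has law $\mathrm{Beta}((d-1)/2,1/2)$, so $\pi(s^2<h)\le h^{(d-1)/2}$.

Suppose $\pi(\mathcal G_f)>0$, and let $\bar u$ be the $\pi$-average of $u_\theta$ over $\mathcal G_f$. By (5) and Cauchy–Schwarz,

$$(8\varepsilon)^2\le\mathbb E\,\bar u(X)^2\le h^3+\frac{h^{(d-1)/2}}{\pi(\mathcal G_f)}.$$

Thus $\pi(\mathcal G_f)\le Ch^{(d-5)/2}\le h^r$.

**Step 4: The dimension term.** Suppose a procedure satisfying (9) succeeds with probability at least $7/8$ for every $\theta$. Fix a seed for which its success probability under $\theta\sim\pi$ is at least $7/8$.

Since $Q_\theta(\tau_\theta)\le k/64+1$, Lemma 2 gives $\mathbb E_\theta\log L_\theta\le k/16+4$. Also $\mathbb E_\theta(\log L_\theta)_-\le\mathbb E_\theta L_\theta^{-1}=1$. Therefore

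$$\mathbb P_\theta(L_\theta>e^k)\le1/16+5/k\le1/8.$$

Together with Lemma 6, this shows that the probability of either stopping condition occurring is at most $1/4$. If neither occurs, the likelihood ratio of the entire transcript is at most $e^k$. By Step 3, the success probability is then at most

$$\tfrac14+e^k\,\mathbb E_0\pi(\mathcal G_{\hat f})\le\tfrac14+e^kh^r<\tfrac12.$$

This contradiction shows that (9) fails. Consequently, $N\gtrsim\sigma^2d\,\varepsilon^{-3}\log(1/\varepsilon)$.

These bounds prove both assertions for $d\ge d_0=2800$. For smaller $d$, Steps 1 and 2 give the second assertion. ∎

### C.5 Proof of Theorem 3

Theorem 2 gives the lower bound. Adding noise or averaging, as in Appendix B, preserves the order of the claimed cost. It remains to show, for $\sqrt\varepsilon\le\sigma\le1$, that the procedure there has excess risk $O(\varepsilon)$ and failure probability $O(\delta)$, at cost $O(\sigma^2\varepsilon^{-3}\log(1/\delta))$. Rescaling $\varepsilon$ and $\delta$ then finishes the proof.

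**Step 1: The candidates contain a good threshold.** Choose a threshold within $\varepsilon$ of minimizing $R_J$, and an interval containing it with $\bar X_J$-probability $\varepsilon$. By a Chernoff bound, this interval receives at least $k_0$ sample points, except with probability $\delta$. It then contains a retained order statistic.

Thus one of the $O(1/\varepsilon)$ candidates is within $2\varepsilon$ of minimizing $R_J$. Lemma 1 also gives $\sup_f|\Psi(f)-R_J(f)|\le\varepsilon$, except with probability $\delta$. Both operations fit within the claimed budget.

**Step 2: Bound the variance and cost of a screened correction.** Round $\ell$ has at most $Cg^3/\varepsilon$ candidates, and $g\ge c\varepsilon^{1/3}$. Fix a surviving threshold $b$ with classifier $f$. Put

$$\xi=\max\{|\bar X_j-X|,|\bar X_{j-1}-X|\},\qquad\xi'=|W-X|.$$

These variables are independent of $X$. If $D_j(f)\ne0$, then $|X-b|\le\xi$. If in addition the acceptance probability is below one, then $\xi+\xi'>\sigma_j/g$. The probability of both events is at most

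$$2\,\mathbb E\big[\xi\,\mathbb I\{\xi+\xi'>\sigma_j/g\}\big]\le\frac{2g^2}{\sigma_j^2}\,\mathbb E\{\xi(\xi+\xi')^2\}\le Cg\sigma_j.$$

Hence a screened correction has variance at most $V_j=C\sigma_j$.

The density of $W$ is at most one. The probability that it lies within $\sigma_j/g$ of some candidate is therefore at most

$$\min\{1,Cg^2\sigma_j/\varepsilon\}\le Cg\sqrt{\sigma_j/\varepsilon}.$$

The expected cost of a correction is thus at most $\kappa_j=1+C2^jg\sqrt{\sigma_j/\varepsilon}$. Summing geometric series gives

$$U:=\sum_{j=1}^J\sqrt{V_j\kappa_j}\le C\sqrt\sigma+C\sqrt{g\sigma^2/\varepsilon}\le C\sqrt{g\sigma^2/\varepsilon}.$$

The last inequality uses $\sigma\ge\sqrt\varepsilon$ and $g\ge c\varepsilon^{1/3}$.

**Step 3: Implement one round.** At level $j$, average $\lceil10\alpha_\ell^{-2}U\sqrt{V_j/\kappa_j}\rceil$ corrections. The resulting estimate of each $\Psi(f)$ has variance at most $\alpha_\ell^2/10$. Its expected cost is at most

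$$10U^2/\alpha_\ell^2+\sum_j\kappa_j\le Cg\sigma^2/(\varepsilon\alpha_\ell^2).$$

Abort the run if it would exceed ten times this bound, returning arbitrary values. Each candidate is then estimated to within $\alpha_\ell$ with probability at least $0.8$. Taking medians over $O(\log(2^\ell/\delta))$ runs reduces each failure probability to $\beta=\delta2^{-\ell}$.

**Step 4: Sum over rounds.** By Markov's inequality, with probability at least $1-3\beta$, the best candidate is estimated accurately and fewer than half of all candidates are estimated inaccurately. The retained half then contains a candidate within $2\alpha_\ell$ of the best.

The accumulated loss is at most $2\sum_\ell\alpha_\ell<4\varepsilon$, and the accumulated failure probability is at most $6\delta$. On every path, the cost is at most

$$C\frac{\sigma^2}{\varepsilon^3}\sum_{\ell\ge0}2^{-\ell/3}(\ell+1)^4\log(2^\ell/\delta)\le C\frac{\sigma^2}{\varepsilon^3}\log\frac1\delta.\qquad∎$$

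### C.6 Proof of Theorem 4 and Corollary 1

Theorem 1 gives the upper bound in Theorem 4. Uniform evaluation permits learning with a constant-factor loss in accuracy. Theorem 2 therefore gives the full lower bound for $d\ge d_0$, and the noiseless term for every $d$. For the remaining dimensions, it suffices to prove

$$N\gtrsim\sigma^2\varepsilon^{-3}\log\{1/(\varepsilon\delta)\}.$$

**Step 1: Recover all signs.** With $B,b_l,u_l$ as in Appendix C.4, put $\eta_z=\sum_lz_lu_l$ for $z\in\{-1,1\}^B$. Write $\mathbb P_z$ for the corresponding law and $f_b(x)=\operatorname{sign}(x_1-b)$. By (4),

$$z_l\{R(f_{b_l+h})-R(f_{b_l})\}\ge5\varepsilon.$$

A successful evaluator therefore yields an estimate $\hat z$ equal to $z$.

Let $z^{(l)}$ be $z$ with coordinate $l$ reversed, and put $\beta_{z,l}=\mathbb P_{z^{(l)}}(\hat z=z)$. The average of $\beta_{z,l}$ over $(z,l)$ is at most $\delta/B$. Data processing gives

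$$\mathrm{KL}(\mathbb P_z\|\mathbb P_{z^{(l)}})\ge\tfrac78\log(1/\beta_{z,l})-\log2.$$

By Lemma 2 and (14), these divergences sum over $l$ to at most $Cm$ for each $z$. Averaging and applying Jensen's inequality yields

$$Cm/B\ge\tfrac78\log(B/\delta)-\log2.$$

Since $B\asymp1/\varepsilon$ and $m\asymp N\varepsilon^2/\sigma^2$, Theorem 4 follows.

**Step 2: Pass to distribution functions.** For $d=1$ and $Y\equiv1$, we have $R(f_b)=F(b)$. Theorem 1 thus gives the upper bound in Corollary 1.

For the lower bound, take any of the one-dimensional hard laws above and define

$$X'=X+\Delta\,\mathbb I\{Y=-1\}.$$

Its density is at most $2\phi(0)<1$. A noisy measurement of $X'$ can be computed from one measurement of $(X,Y)$. Because $X$ is standard Gaussian, we can choose $\Delta$ so large that the distribution function $F_{X'}$ satisfies

$$\big|F_{X'}(b)+1-F_{X'}(b+\Delta)-R(f_b)\big|\le\varepsilon\qquad(|b|\le2).$$

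Estimating $F_{X'}$ to within $\varepsilon$ therefore evaluates these thresholds to within $3\varepsilon$. Step 1 uses only such thresholds, and the noiseless two-point bound uses only $b=0$. Applying both bounds at accuracy $3\varepsilon$ proves the corollary. ∎
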